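# THE COST OF SAMPLING IN MINIMAX WAVELET ESTIMATION

Claude

*Autonomous unpublished manuscript*

### Abstract

Over a Besov body, the minimax squared error $\tilde R_N$ for $N$ equally spaced Gaussian observations is known to be asymptotically equal to its white noise counterpart $R_N$. We study the difference between the two for the bodies $\Theta^\alpha_{p,\infty}$, with $1\le p\le\infty$ and $\alpha>1/p$, defined by sufficiently smooth boundary-corrected wavelets. If $p>(2\alpha+2)/(2\alpha+1)$ then, apart from a term $O(1/N)$, the relative excess $\tilde R_N/R_N-1$ is positive and of exact order $N^{-2\alpha^2/(2\alpha+1)}$. In that range a bounded number of extra observations compensates for sampling if and only if $\alpha\ge(1+\sqrt3)/2$. For the remaining $p\geq 1$ we find the exact power of $N$, again apart from a term $O(1/N)$. For $p=\infty$ and dyadic $N$ we obtain a second-order expansion with constants.

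*Keywords:* Aliasing; Besov body; boundary wavelets; deficiency; Gaussian white noise model; minimax risk; nonparametric regression

*2020 Mathematics Subject Classification:* Primary 62G08; 62C20. Secondary 62G20; 42C40

## 1. Introduction

Exact minimax theory for curve estimation is usually developed in Gaussian white noise. If $f$ has coefficients $\theta_\lambda$, $\lambda=(j,k)$, in an orthonormal wavelet basis of $L_2[0,1]$, one observes

$$y_\lambda=\theta_\lambda+\varepsilon z_\lambda \tag{1}$$

with independent standard normal errors. Measurements, on the other hand, are made at finitely many points:

$$Y_i=f(t_i)+\sigma z_i,\qquad t_i=i/N,\quad i=1,\dots,N. \tag{2}$$

The models are matched by taking $\varepsilon=\sigma/\sqrt N$. Let $R_N$ and $\tilde R_N$ be the minimax risks in (1) and (2), for the loss $\|\hat f-f\|_2^2$, over the Besov body

$$\Theta=\Theta^\alpha_{p,\infty}(C)=\{\theta:\ \|\theta_j\|_p\le r_j\text{ for all }j\},\qquad r_j=C2^{-aj},\quad a=\alpha+\tfrac12-\tfrac1p .$$

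We assume $\alpha>1/p$, so that $f$ is continuous. Then $R_N\asymp N^{-2\alpha/(2\alpha+1)}$; see [6].

How much is lost by sampling? Donoho and Johnstone [7] showed that $\tilde R_N/R_N\to1$. Johnstone and Silverman [11, Theorem 2] constructed boundary coiflets and used them to give a simpler proof that

$$\tilde R_N\le R_N(1+o(1)). \tag{3}$$

The experiments themselves were compared by Brown and Low [2] and by Reiß [13], who bounds their Le Cam distance by $O(N^{1/2-s})$ on periodic Sobolev balls of smoothness $s>1/2$. These results leave open the sign and the order of $\tilde R_N-R_N$, and we know of no work that determines either.

We address both questions for $p\ge1$. Put $p_0=(2\alpha+2)/(2\alpha+1)$ and

$$\Delta_N=N^{-\alpha}\times\begin{cases}N^{-\alpha/(2\alpha+1)},&p\ge p_0,\\ (N^{-1}\log N)^{1-\alpha/(2a)},&p<p_0.\end{cases} \tag{4}$$

When $p>p_0$ and the wavelets have more than $\alpha$ continuous derivatives, Theorem 1 replaces (3) by

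$$c_1\Delta_N-c_2R_N/N\ \le\ \tilde R_N-R_N\ \le\ c_2(\Delta_N+R_N/N). \tag{5}$$

The term $R_N/N$ is of the order of the value of one observation. At $p=p_0$ our upper bound has an extra logarithmic factor. For $p<p_0$ the upper bound holds as written, and the lower bound holds on average over $\sigma$, or for each $\sigma$ with an arbitrarily small loss in the exponent. Theorem 2 identifies the constants when $p=\infty$ and $N$ is dyadic.

As a guide to (4), note that the finest scales of $f$ can displace the sampled values by $N^{-\alpha}$ in $L_p$. This displacement interacts with the estimation error measured in the dual space $L_{p'}$. The second factor in (4) is the familiar rate of estimation in $L_{p'}$, with its dense and sparse zones [8].

The usual approximations to $R_N$ are far too coarse to detect $\Delta_N$, so we perturb the exact minimax rules and least favourable priors. Our estimators are therefore theoretical devices, unlike the coordinatewise rules of [11]. We do not treat $p<1$.

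In Section 2 we construct empirical coefficients and bound their bias and covariance. Section 3 examines how the minimax risk at one resolution level responds to such disturbances. Theorem 1 is proved in Section 4 and Theorem 2 in Section 5.

## 2. End corrections and empirical coefficients

Throughout, $\{\psi_{jk},\ j\ge L-1\}$ is an orthonormal basis of $L_2[0,1]$ constructed as in [3] or [11] from compactly supported $\phi,\psi$ with $D$ continuous derivatives. Level $L-1$ holds the coarse scaling functions. No moment condition is placed on $\phi$. We assume

$$1\le p\le\infty,\qquad 1/p<\alpha<D. \tag{6}$$

The following properties of these bases will be used.

* Level $j$ has $n_j\asymp2^j$ members. For $j\ge L$, all but a bounded number at each end equal $2^{j/2}\psi(2^jt-k)$.
* The function $\psi_{jk}$ vanishes for $|t-k2^{-j}|>c2^{-j}$, and $\|\psi_{jk}^{(l)}\|_\infty\le c2^{j(l+1/2)}$ for $l\le D$.
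* For $j\geq L$, the span of the levels below $j$ contains the constants. It has an orthonormal basis $\{\phi_{jk}\}$ obeying the same support and size bounds.

Constants $c$ may depend on $\alpha,p,C,\sigma$ and the basis, and are uniform for $\sigma$ in compact subsets of $(0,\infty)$. The sample size is large, but need not be dyadic until Section 5. Write

$$u_j=2^j/N,\qquad |x|_j=2^{j(1/2-1/p)}\|x\|_p,\qquad f_j=\sum_k\theta_{jk}\psi_{jk}.$$

Thus $\Theta$ is described by $|\theta_j|_j\le C2^{-\alpha j}$.

We begin with a version of Gregory's quadrature rule in which the corrections are small.

**Lemma 1.** *For each sufficiently large fixed $M$ there are numbers $v_i$, vanishing for $M<i\le N-M$, such that $Qg=N^{-1}\sum_i(1+v_i)g(t_i)$ satisfies*

$$\Big|Qg-\int_0^1g\Big|\le c_MN^{-D}\int_0^1|g^{(D)}|,\qquad g\in C^D[0,1]. \tag{7}$$

*Moreover $\sum_{i\le M}v_i=\frac12$, $\sum_{i>N-M}v_i=-\frac12$ and $\sum_iv_i^2\le c_D/M$.*

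*Proof.* The Euler–Maclaurin formula gives

$$N^{-1}\sum_ig(t_i)-\int g=\sum_{l<D}\beta_lN^{-l-1}\{g^{(l)}(1)-g^{(l)}(0)\}+O\Big(N^{-D}\int|g^{(D)}|\Big),$$

with $\beta_0=\frac12$. By Taylor's theorem, the terms at $0$ are cancelled, within the permitted error, if $\sum_{i\le M}v_ii^l=l!\beta_l$ for $l<D$. Take $v_i=P(i/M)/M$, with $P$ a polynomial of degree less than $D$. The conditions become

$$M^{-1}\sum_{i\le M}P(i/M)(i/M)^l=l!\beta_lM^{-l}.$$

The matrix of this system tends to the Hilbert matrix as $M\to\infty$. Hence $P$ exists and its coefficients stay bounded. The other end is treated in the same way. ∎

We fix $M$ and allow constants to depend on it. Given $j$, fit the levels up to $j$ by least squares with the weights of $Q$; unweighted fits of this kind appear in [13]. Explicitly, put $X_{\lambda\mu}=Q(\psi_\lambda\psi_\mu)-\int\psi_\lambda\psi_\mu$, let $X$ be this matrix restricted to levels at most $j$, and set

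$$\tilde y=(I+X)^{-1}\Big(N^{-1}\sum_i(1+v_i)Y_i\psi_\lambda(t_i)\Big)_\lambda,\qquad e_\lambda=Q\Big(\psi_\lambda\sum_{l>j}f_l\Big).$$

**Proposition 1.** *Fix $\nu<1$ and let $2^j\le N^\nu$. Then $\tilde y_\lambda=\theta_\lambda+b_\lambda+\varepsilon\zeta_\lambda$, where $\zeta$ is centred Gaussian with known covariance. Uniformly over $\Theta$ and $l\le j$,*

$$|b_l|_l\le cN^{-\alpha},\qquad |b_l-e_l|_l=o(N^{-\alpha}). \tag{8}$$

*If $g=\sum x_\lambda\psi_\lambda$ involves only levels up to $j$, then*

$$\operatorname{var}\langle x,\zeta\rangle=(1+O(u_j^D))\|x\|_2^2+N^{-1}\sum_i(v_i+v_i^2)g(t_i)^2, \tag{9}$$

$$N^{-1}\sum_ig(t_i)^2=(1+O(u_j^D))\|x\|_2^2-N^{-1}\sum_iv_ig(t_i)^2. \tag{10}$$

*Proof. Step 1.* Let $l\le j$, let $l'$ be arbitrary, and put $u=u_{\max(l,l')}$. We claim that, as a map from $|\cdot|_{l'}$ to $|\cdot|_l$, the block $X_{ll'}$ satisfies

$$\|X_{ll'}\|\le c\min(u^D,u^{1/p}). \tag{11}$$

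A matrix with absolute column sums at most $M_1$ and absolute row sums at most $M_2$ has $\ell_p$ norm at most $M_1^{1/p}M_2^{1-1/p}$.

If $u\le1$, then (7) bounds the entries by $c2^{-|l-l'|/2}u^D$. Each finer wavelet meets $O(1)$ coarser ones, and each coarser one meets $O(2^{|l-l'|})$ finer ones. If $u>1$, the entries are at most $cN^{-1}2^{(l+l')/2}$, with $O(1)$ nonzero entries in each column and $O(N2^{-l})$ in each row. In both cases (11) follows.

*Step 2.* By (6) and (11),

$$|e_l|_l\le c\sum_{l'}2^{-\alpha l'}\min(u_{l'}^D,u_{l'}^{1/p})\le cN^{-\alpha}.$$

With respect to $\max_l|\cdot|_l$, the matrix $X$ has norm $O(u_j^D\log N)=o(1)$. Since $b=(I+X)^{-1}e$, we obtain (8).

*Step 3.* The size and support bounds give $\|g^{(l)}\|_2\le c2^{jl}\|x\|_2$ for $l\le D$, and $\|g\|_\infty\le c2^{j/2}\|x\|_2$. By (7),

$$|x^\top Xx|=\Big|Q(g^2)-\int g^2\Big|\le cu_j^D\|x\|_2^2,$$

which is (10). The covariance of $\zeta$ is $(I+X)^{-1}H(I+X)^{-1}$, where

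$$x^\top Hx=Q(g^2)+N^{-1}\sum_i(v_i+v_i^2)g(t_i)^2.$$

As $H$ is bounded, (9) follows. ∎

Let $B_j$ be the set of $k$ for which $\psi_{jk}$ is not identically zero on $[0,M/N]\cup[1-M/N,1]$. Its size is bounded. Let $P_j$ be the projection onto these coordinates, and define a positive diagonal matrix by

$$A_j^2=(1+cu_j^D)(I+cu_jP_j). \tag{12}$$

For suitable $c$, both (9) and (10) are at most $\|A_jx\|_2^2$ whenever $x$ is supported on level $j$.

The next lemma shows that a disturbance of the size allowed by (8) can really occur.

**Lemma 2.** *There is $c_0>0$ with the following property. If $x\in\mathbb R^N$ and $N^{-1/p}\|x\|_p\le c_0N^{-\alpha}$, then some $h\in\Theta$ satisfies $h(t_i)=x_i$ for all $i$. It can be chosen linear in $x$ and involving only levels with $2^j>N$.*

*Proof.* Put $K_j(t)=\sum_{l<j}\sum_k\psi_{lk}(t)^2=\sum_k\phi_{jk}(t)^2$. Clearly $K_j(t)\le c2^j$. The identity $1=\sum_k\phi_{jk}(t)\int\phi_{jk}$ has boundedly many nonzero terms, and $|\int\phi_{jk}|\le c2^{-j/2}$. Hence $K_j(t)\ge2^j/c$.

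For a fixed $m$, therefore, $K_{j+m}(t)-K_j(t)\ge2^j$. It follows that some wavelet with level in $[j,j+m)$ has $|\psi_\lambda(t)|\ge2^{j/2}/c$.

Choose $2^j\asymp N$, larger than $N$ and so large that no support at these levels contains two design points. Select such a $\lambda_i$ for each $t_i$, and put $h=\sum_ix_i\psi_{\lambda_i}/\psi_{\lambda_i}(t_i)$. At each level $l$ used, its coefficients have $|\cdot|_l$ norm at most $cN^{-1/p}\|x\|_p$. ∎

## 3. Perturbations at a single level

Let $\rho_n(r,\varepsilon)$ be the minimax squared error for $\mu$ when $y\sim N(\mu,\varepsilon^2I_n)$ and $\|\mu\|_p\le r$. It is nondecreasing in $r$ and in $\varepsilon$, and homogeneous of degree two in $(r,\varepsilon)$. There is a least favourable prior invariant under permutations and sign changes, and its posterior mean is minimax. Since the loss is convex, we may use randomized estimators freely.

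We quote three results. Put $\tau=rn^{-1/p}/\varepsilon$ and $\Lambda=\varepsilon(1+\log_+\tau^{-p})^{1/2}$. By [5] and [1] (see also [10, Chapter 11]),

$$\rho_n(r,\varepsilon)\asymp\begin{cases}n\varepsilon^2\min(1,\tau^2),&p\ge2,\\ \min(n\varepsilon^2,\ r^p\Lambda^{2-p},\ r^2),&p<2.\end{cases} \tag{13}$$

Next, suppose that $p<2$, $n\to\infty$ and $r/(\varepsilon\sqrt{2\log n})\to x\in(0,\infty)$. By [14] (see also [10, Chapter 13]),

$$\rho_n(r,\varepsilon)/r^2\to F(x)=x^{-2}\big\{\lfloor x^p\rfloor+(x^p-\lfloor x^p\rfloor)^{2/p}\big\}. \tag{14}$$

The function $F$ is continuous, and differentiation shows that it is strictly decreasing on $[1,\infty)$.

Finally, for a compactly supported prior, let $\mathcal M(t)$ be the Bayes risk given $\sqrt t\,\mu+z$, and let $V_t$ be the posterior covariance. By [12, Theorem 2],

$$\mathcal M'(t)=-\mathrm E\operatorname{tr}V_t^2. \tag{15}$$

### 3.1. Removing a bias

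Given an estimate $T$ of $\theta+b$, we want an estimate of $\theta$. The Cauchy–Schwarz inequality is too wasteful when $p<2$, and we do not know the behaviour of an exact minimax rule in $\ell_{p'}$. The following lemma passes the cross term to any convenient pilot estimate $S$.

**Lemma 3.** *Let $K$ be a closed convex symmetric set in a Hilbert space, and let $\mu=\theta+b$ with $b\in K$. Given $T$ and $S$, let $d$ be the point of $K$ nearest to $T-S$. Then*

$$\|T-d-\theta\|^2\le\|T-\mu\|^2+4\sup_{x\in K}\langle S-\mu,x\rangle+\|b\|^2 .$$

*Proof.* We have $\langle T-S-d,b-d\rangle\le0$. Hence

$$\|(T-\mu)+(b-d)\|^2\le\|T-\mu\|^2+2\langle S-\mu,b-d\rangle+2\langle d,b-d\rangle+\|b-d\|^2 .$$

The last two terms add up to $\|b\|^2-\|d\|^2$. ∎

### 3.2. Extra noise in a few coordinates

By (12), the boundary coordinates may have inflated variance. After rescaling, this amounts to giving them extra weight in the loss. We need the cost to be small when $\tau$ is small, although the whole signal may be placed on those coordinates.

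**Proposition 2.** *Let $y\sim N(\mu,I_n)$, $\tau=rn^{-1/p}$, $B\subset\{1,\dots,n\}$ and $0\le u\le\frac14$. There is an estimator such that, whenever $\|\mu\|_p\le r$,*

$$\mathrm E\|\hat\mu-\mu\|_2^2+u\,\mathrm E\|\hat\mu_B-\mu_B\|_2^2\le\rho_n(r,1)+cu\min(1,\ r^2,\ \tau^{2/3}+u).$$

*Here $c$ depends only on $p$ and $|B|$.*

*Proof.* Write $\rho=\rho_n(r,1)$. Let $T$ be the invariant minimax posterior mean, and put $s_k=\mathrm E(T_k-\mu_k)^2$. For $k\in B$, replacing $T_k$ by $(T_k+uy_k)/(1+u)$ or by $T_k/(1+u)$ gives the first two bounds, by convexity. For the third we may assume $\tau\le1$.

*Step 1.* We show that large coordinates in $B$ permit a saving elsewhere. The Bayes risk of the uniform prior on $[-t,t]$ in unit noise is at least some $b_0>0$ for all $t\ge1$. To see this, divide the interval into pieces of length between 1 and 2, and reveal the piece. Fix an integer $m\ge2/b_0$.

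For each $k\in B$, independently draw $U_k$ uniform on $[-1/m,1/m]^m$ and $z_k'\sim N(0,I_m)$. Replace $y_k$ by the $m$ coordinates

$$y_kU_k+(I-U_kU_k^\top)^{1/2}z_k'.$$

Given $U_k$, these are $N(\mu_kU_k,I_m)$. Since $\|U_k\|_p\le1$, the enlarged mean vector lies in the $\ell_p$ ball of radius $r$ in dimension $n'=n+(m-1)|B|$.

Apply the minimax rule for that ball. Its risk is at most $\rho_{n'}(r,1)\le(n'/n)\rho$; the inequality follows by applying the $n$-dimensional rule to every set of $n$ coordinates and averaging. The rule does not see the $U_k$. For fixed $\mu$, its mean squared error on the $k$th artificial group, averaged over the $U_k$, is therefore at least $mb_0\ge2$ if $|\mu_k|>m$. Also $\rho/n\le c\tau^{2/3}$ by (13). Its output $T'$ on the coordinates outside $B$ thus satisfies

$$\mathrm E\|T'-\mu_{B^c}\|_2^2\le\rho+c\tau^{2/3}-2\#\{k\in B:|\mu_k|>m\}. \tag{16}$$

*Step 2.* We show that $T_k$ is small unless $y_k$ is large. The map $T$ is the gradient of the invariant convex function $\log\int\exp(\langle\mu,y\rangle-\|\mu\|_2^2/2)\,d\pi(\mu)$. Monotonicity of the gradient, applied to the vector $(|y_i|)$ and a transposition of it, shows that $|y_l|>|y_k|$ implies $|T_l|\ge|T_k|$. Since $\|T\|_p\le r$,

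$$|T_k|\le rZ^{-1/p},\qquad Z=1+\#\{l:|y_l|>|y_k|\}.$$

Put $q(t)=\mathrm P(|z|>|t|)$. Given $y_k$, the variable $Z-1$ stochastically dominates a binomial variable with parameters $n-1$ and $q(y_k)$. So $\mathrm E(Z^{-1}\mid y_k)\le1/(nq(y_k))$, and Jensen's inequality yields

$$\mathrm E(|T_k|^s\mid y_k)\le\tau^sq(y_k)^{-s},\qquad0<s\le1. \tag{17}$$

Write $x=\mu_k$ and $y_k=x+z$. We claim that

$$2\,\mathrm E(T_k-x)z\le s_k+\min(1,x^2)+c\tau^{2/3}. \tag{18}$$

For $|x|>1$ this is immediate. For $|x|\le1$, use

$$|T_kz|\le\tfrac14T_k^2+2|T_k|^{2/3}|z|^{4/3},\qquad \mathrm ET_k^2\le2s_k+2x^2,$$

and (17) with $s=\frac23$. The expectation of $|z|^{4/3}q(x+z)^{-2/3}$ is bounded for $|x|\le1$.

*Step 3.* Let $\chi(t)=t\mathbf 1\{|t|\le1\}$. Then

$$x\,\mathrm E\chi(x+z)=\sqrt{2/\pi}\,e^{-x^2/2}\,x\int_0^1te^{-t^2/2}\sinh(tx)\,dt\ \ge\ c^{-1}x^2e^{-x^2/2}.$$

Choose $c_*$ so that $c_*x\,\mathrm E\chi(x+z)\ge x^2$ for $|x|\le m$. For $k\in B$ set

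$$\hat\mu_k=(1-2u)T_k+2uy_k+c_*u\chi(y_k).$$

By (17), $\mathrm E|T_k\chi(y_k)|\le c\tau$. Expanding the square and using (18), we find

$$\mathrm E(\hat\mu_k-x)^2\le(1-2u)\big[s_k+2u\{\min(1,x^2)-c_*x\,\mathrm E\chi(x+z)\}\big]+cu(\tau^{2/3}+u).$$

Consequently

$$(1+u)\,\mathrm E(\hat\mu_k-\mu_k)^2\le(1-u)s_k+2u\mathbf 1\{|\mu_k|>m\}+cu(\tau^{2/3}+u).$$

Outside $B$ use $(1-u)T+uT'$. Its risk there is at most $(1-u)\sum_{k\notin B}s_k$ plus $u$ times the right side of (16). On adding, the indicators cancel, and $\sum_ks_k\le\rho$ completes the proof. ∎

### 3.3. Extra noise in every coordinate

**Lemma 4.** *For $0<\eta<1$, put $g=\rho_n(r,\varepsilon/(1-\eta))-\rho_n(r,\varepsilon)$. Then*

$$g\ge\eta\,\rho_n(r,\varepsilon)^2/(n\varepsilon^2). \tag{19}$$

*If $p\le2$ and $s\ge4\eta$, then also*

$$g\ge\eta s^{-1}e^{-6sr^2/\varepsilon^2}\big\{\rho_n(r,\varepsilon)-\rho_n\big(r,\varepsilon/\sqrt{1+s/2}\big)\big\}. \tag{20}$$

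*Proof.* Scale so that $\varepsilon=1$, and take the least favourable prior at this noise level. Then $g\ge\mathcal M((1-\eta)^2)-\mathcal M(1)$. By (15), $-\mathcal M'(t)\ge\mathcal M(t)^2/n$, which gives (19).

For (20), condition on $\sqrt t\,\mu+z$, and let $\pi_t$ be the posterior law, centred at its mean. It is supported on $\|x\|_2\le2r$. Passing from $t$ to $t+s$ amounts to observing $\sqrt s\,x+z'$ in addition. Put $L_x=\exp(\sqrt s\langle x,w\rangle-s\|x\|_2^2/2)$ with $w$ standard normal. The conditional reduction in risk is

$$\mathrm E_w\Big[\Big\|\int xL_x\,d\pi_t\Big\|_2^2\Big/\int L_x\,d\pi_t\Big].$$

By Jensen's inequality the denominator is at least $e^{-2sr^2}$. Because $\pi_t$ is centred, the numerator has expectation

$$\iint\langle x,x'\rangle\big(e^{s\langle x,x'\rangle}-1\big)\,d\pi_t\,d\pi_t\le se^{4sr^2}\operatorname{tr}V_t^2 .$$

Thus $\mathcal M(t)-\mathcal M(t+s)\le-se^{6sr^2}\mathcal M'(t)$. For $(1-\eta)^2\le t\le1$, the left side is at least $\mathcal M(1)-\mathcal M(1+s/2)$, and so at least the expression in braces in (20). Now integrate over $t$. ∎

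## 4. Excess estimation error

We can now compare the two minimax risks.

**Theorem 1.** *Take a basis as in Section 2, assume (6), and fix $C,\sigma>0$. The following hold for all large $N$, with positive constants $c_1,c_2$ not depending on $N$.*

(i) *If $p>p_0$, then*
$$c_1\Delta_N-c_2R_N/N\le\tilde R_N-R_N\le c_2(\Delta_N+R_N/N).$$

(ii) *If $p=p_0$, the same holds with $\Delta_N\log^2N$ in place of $\Delta_N$ in the upper bound.*

(iii) *If $p<p_0$, the upper bound in* (i) *holds. The lower bound holds after averaging over $\sigma$ in any fixed interval $[\sigma_1,\sigma_2]$ with $0<\sigma_1<\sigma_2$. For each fixed $\sigma$ and $\delta>0$, it holds with $N^{-\delta}\Delta_N$ in place of $\Delta_N$.*

The result can be expressed as a deficiency in the sense of Hodges and Lehmann [9]. Let $d_N$ be the least integer $d\ge0$ for which $\tilde R_{N+d}\le R_N$.

**Corollary 1.** *In case* (i) *of Theorem 1,*

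$$1+d_N\asymp1+N^{1-2\alpha^2/(2\alpha+1)}.$$

*In particular, $d_N$ is bounded if and only if $\alpha\ge(1+\sqrt3)/2$.*

We work one level at a time. Since $\Theta$ is a product over levels, $R_N=\sum_j\rho_j$, where $\rho_j=\rho_{n_j}(r_j,\varepsilon)$.

### 4.1. Sums over levels

Let $\tau_j,\Lambda_j$ be the values of $\tau,\Lambda$ at level $j$. Choose integers $j_*$ and $j_\circ$ with

$$2^{j_*}\asymp N^{1/(2\alpha+1)},\qquad 2^{j_\circ}\asymp(N/\log N)^{1/(2a)}.$$

Then $\tau_j\asymp2^{-(\alpha+1/2)(j-j_*)}$ and $R_N\asymp\rho_{j_*}\asymp2^{j_*}\varepsilon^2$. Note that $p>p_0$ is equivalent to $ap>\alpha$, and that $2a>\max(1,\alpha)$.

Call a quantity *negligible* if it is $O(N^{-\delta}\Delta_N)$ for some $\delta>0$. With $\alpha'=\min(\alpha,a)$, the quantity $N^{-2\alpha'}$ is negligible. This is clear for $p\ge2$. For $p<2$ it follows from $\Delta_N\ge N^{-\alpha-(2a-\alpha)/(2a)}$, which holds in both cases of (4).

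We may therefore fix $\nu\in(1/(2a),1)$ so close to 1 that, with $J_0=\lfloor\nu\log_2N\rfloor$,

$$\sum_{j>J_0}\rho_j\le\sum_{j>J_0}\sup_\Theta\|\theta_j\|_2^2\le c2^{-2\alpha'J_0}\quad\text{is negligible.} \tag{21}$$

For $j\le J_0$ define

$$\bar\rho_j=\begin{cases}n_j\varepsilon^2\min(\tau_j,\tau_j^2),&p\ge2,\\ \min(n_j\varepsilon^2\tau_j,\ r_j^p\Lambda_j^{2-p},\ r_j^2),&1<p<2,\\ \min(r_j\varepsilon\sqrt{\log N},\ r_j^2),&p=1.\end{cases}$$

By (13), both $\rho_j$ and $\min(\varepsilon^2,r_j^2)$ are $O(\bar\rho_j)$. We claim that

$$\sum_{j\le J_0}u_j^\alpha\bar\rho_j\le c\Delta_N, \tag{22}$$

with an extra factor $\log^2N$ when $p=p_0$.

Suppose first that $p>p_0$. The terms with $j\le j_*$ are $O(\Delta_N2^{(j-j_*)/2})$. For $j=j_*+i$ with $i>0$, they are $O(\Delta_N2^{-\alpha i})$ if $p\ge2$, and $O(\Delta_N\,i\,2^{-(ap-\alpha)i})$ if $p<2$.

Now suppose that $p\le p_0$. For $j\le j_\circ$ use the bound $cu_j^\alpha r_j^p(\varepsilon^2\log N)^{1-p/2}$, which increases geometrically if $p<p_0$ and is constant if $p=p_0$. For $j>j_\circ$ use $u_j^\alpha r_j^2$, which decreases geometrically. Evaluating at $j_\circ$ proves (22).

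Since $u_j\le N^{\nu-1}$ and $D>\alpha$, it also follows that $\sum_{j\le J_0}u_j^D\rho_j$ is negligible.

### 4.2. The upper bound

Estimate the levels above $J_0$ by zero; by (21) the cost is negligible. For $j\le J_0$, use the level $j$ part $\tilde y_j$ of the fit to levels up to $j$.

*Step 1.* Put $\eta_j=cu_j^\alpha$, with $c$ large. By (8) and (12), $\tilde y_j$ has mean $\mu=\theta_j+b_j$ with $\|b_j\|_p\le\eta_jr_j$, and covariance at most $(1+\eta_j)^2\varepsilon^2(I+cu_jP_j)$. Add independent noise to attain this covariance, and multiply by $(I+cu_jP_j)^{-1/2}$. The new mean lies in the ball of radius $(1+\eta_j)r_j$. Proposition 2 and homogeneity give an estimator $T$ with

$$\mathrm E\|T-\mu\|_2^2\le(1+\eta_j)^2\rho_j+c\,w_j,\qquad w_j=u_j\min\{\varepsilon^2,\ r_j^2,\ \varepsilon^2(\tau_j^{2/3}+u_j)\}.$$

*Step 2.* There is a pilot estimator with $r_j\mathrm E\|S-\mu\|_{p'}\le c\bar\rho_j$, where $1/p+1/p'=1$. Indeed, $S=\tilde y_j$ and $S=0$ give all the entries in the definition of $\bar\rho_j$ except $r_j^p\Lambda_j^{2-p}$.

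For that entry, apply soft thresholding at $2\Lambda_j$. Then

$$|S_k-\mu_k|\le\min(|\mu_k|,4\Lambda_j)+(\varepsilon|\zeta_k|-2\Lambda_j)_+ .$$

The first terms have $\ell_{p'}$ norm at most $cr_j^{p-1}\Lambda_j^{2-p}$. Since $\operatorname{var}\zeta_k\le2$, the expected $\ell_{p'}$ norm of the second terms is at most

$$c\varepsilon\big(n_je^{-\Lambda_j^2/\varepsilon^2}\big)^{1/p'}\le cr_j^{p-1}\varepsilon^{2-p}.$$

Now apply Lemma 3, with $K$ the $\ell_p$ ball of radius $\eta_jr_j$. By (8), $\|b_j\|_2^2\le cN^{-2\alpha'}$. We obtain

$$\sup_\Theta\mathrm E\|\hat\theta_j-\theta_j\|_2^2-\rho_j\le c\,(u_j^\alpha\bar\rho_j+N^{-2\alpha'}+w_j). \tag{23}$$

*Step 3.* In view of (22), only the boundary terms $w_j$ remain. If $\alpha\le1$, then $w_j\le cu_j^\alpha\bar\rho_j$ and we are done. If $\alpha>1$, write

$$w_j\le u_j\varepsilon^2\min(1,\tau_j^{2/3})+w_j',\qquad w_j'=u_j\min(u_j\varepsilon^2,r_j^2).$$

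Because $\frac23(\alpha+\frac12)>1$, the first terms sum to $O(u_{j_*}\varepsilon^2)=O(R_N/N)$. The $w_j'$ with $2^j\le\sqrt N$ sum to $O(N^{-2})$. If $p\ge2$, the remaining $w_j'$ sum to $O(N^{-1/2-a})=O(\Delta_N)$.

*Step 4.* We are left with $p<2$ and $2^j>\sqrt N$. For large $N$, such a level can have $r_j>\varepsilon$ only if $a\le1$. In that case $\alpha\le\frac32$, and $w_j'\le u_j^2\varepsilon^2\le cu_j^\alpha\bar\rho_j$.

If $r_j\le\varepsilon$, the zero estimator is nearly minimax:

$$r_j^2-\rho_j\le cr_j^4/(n_j\varepsilon^2). \tag{24}$$

To see this, take $\varepsilon=1$ and the uniform prior on the $2n$ signed coordinate vectors of length $r\le1$. The posterior mean has coordinates $r\sinh(ry_k)/\sum_l\cosh(ry_l)$, so its expected squared norm is at most $cr^4/n$.

At these levels use whichever estimator has the better bound. This replaces $w_j'$ by at most the geometric mean of $u_j^2\varepsilon^2$ and the right side of (24), that is, by $cu_jr_j^22^{-j/2}$.

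If $\alpha\le\frac32$, this is at most $cu_j^{3/2}r_j^2\le cu_j^\alpha\bar\rho_j$. If $\alpha>\frac32$, these terms sum to $O(N^{-a-3/4})$. That is $O(R_N/N)$, since

$$a+\tfrac34\ge\alpha+\tfrac14\ge2-\frac1{2\alpha+1}.$$

All the upper bounds in Theorem 1 are now proved.

### 4.3. The lower bound

*Step 1.* We use fine scales to attenuate one chosen level $l\le J_0$. The size and support bounds give $N^{-1/p}\|(f_l(t_i))_i\|_p\le c2^{-\alpha l}$ on $\Theta$. Take $\eta=c'u_l^\alpha$, with $c'>0$ small and independent of $\sigma$. Lemma 2 supplies a function $h\in\Theta$, determined by $\theta_l$ and involving only levels above $J_0$, with $h(t_i)=-\eta f_l(t_i)$ for all $i$.

Put $\varepsilon_l=\varepsilon/(1-\eta)$, and $\varepsilon_j=\varepsilon$ for $j\ne l$. For $j\le J_0$, draw $\xi_j$ independently from the invariant least favourable prior for radius $r_j$ and noise $\varepsilon_j$. Set

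$$\theta_j=A_j^{-1}\xi_j,\qquad f=\sum_{j\le J_0}f_j+h.$$

This defines a prior on $\Theta$.

When level $j$ is being estimated, reveal all the other $\xi_{j'}$; this can only lower the Bayes risk. What remains is a Gaussian linear model for $\xi_j$. By (10) and (12), its information matrix is at most $\varepsilon_j^{-2}I$, so it can be simulated from $\xi_j+\varepsilon_jz$. By symmetry, each coordinate of $\xi_j$ has Bayes risk at least $\rho_{n_j}(r_j,\varepsilon_j)/n_j$. The Bayes risk for $\theta_j$ is therefore at least

$$\rho_{n_j}(r_j,\varepsilon_j)\,n_j^{-1}\operatorname{tr}A_j^{-2}\ge\rho_{n_j}(r_j,\varepsilon_j)(1-cu_j^D-c/N).$$

Summing and using Section 4.1, we find that, up to a negligible term,

$$\tilde R_N-R_N\ge\tfrac12g-cR_N/N,\qquad g=\rho_{n_l}(r_l,\varepsilon/(1-\eta))-\rho_{n_l}(r_l,\varepsilon). \tag{25}$$

*Step 2.* If $p\ge p_0$, take $l=j_*$. By (19), $g$ is at least a constant multiple of $u_{j_*}^\alpha R_N\asymp\Delta_N$.

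*Step 3.* If $p<p_0$, take $l=j_\circ+O(1)$, independent of $\sigma\in[\sigma_1,\sigma_2]$, such that $r_l/(\varepsilon\sqrt{2\log n_l})$ stays in a bounded subset of $[2,\infty)$. Then $\eta r_l^2\asymp\Delta_N$. Write $\varrho(\sigma)=\rho_{n_l}(r_l,\sigma/\sqrt N)$. By monotonicity, (14) and the strict decrease of $F$,

$$\int_{\sigma_1}^{\sigma_2}g\,\frac{d\sigma}\sigma\ \ge\ \eta\,\{\varrho(\sigma_2)-\varrho(\sigma_1/(1-\eta))\}\ \ge\ \eta r_l^2/c .$$

Since $g\ge0$, this proves the averaged bound.

For fixed $\sigma$, apply (20) with a small fixed $s$. By (14) the expression in braces is at least $c_sr_l^2$, with $c_s>0$. Also $r_l^2/\varepsilon^2\le c\log N$. Hence $g\ge c_s'N^{-6cs}\Delta_N$. As $s$ may be arbitrarily small, this absorbs the negligible term in (25) and completes the proof of Theorem 1. ∎

*Proof of Corollary 1.* For $1\le d\le N$ we have $R_N-R_{N+d}\asymp dR_N/N$. The upper bound follows from homogeneity and monotonicity, and the lower bound from (19) at level $j_*$. Now compare with Theorem 1(i) at sample size $N+d$, noting that $\Delta_N/R_N\asymp N^{-2\alpha^2/(2\alpha+1)}$. ∎

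**Remark 1.** Theorem 2 of [11] also covers the ball of total variation $C$. For that class Lemma 3 gives the one-sided bound

$$\tilde R_N\le R_N+(5C^2+4C\varepsilon)/N,$$

which we do not claim is sharp. Let $\mu$ be the step function equal to $f(t_i)$ on $I_i=((i-1)/N,i/N]$. It belongs to the class, and white noise data with signal $\mu$ can be simulated from (2), as in [2]. Apply a nearly minimax rule $T$ to those data. Take $S=\bar Y$ and $K=\{b:\sum_i\|b\|_{L_\infty(I_i)}\le C\}$, which contains $\mu-f$. On $K$ we have $\|b\|_1\le C/N$ and $\|b\|_2^2\le C^2/N$, while $\mathrm E\|S-\mu\|_\infty\le C+\varepsilon$.

## 5. Constants for Hölder bodies

Now let $p=\infty$ and $N=2^J$, so that $\tau_j=r_j/\varepsilon$. Let $\pi_j$ be the least favourable prior for a mean $\xi\in[-\tau_j,\tau_j]$ observed in unit noise, and let $T_j$ be its Bayes rule. Define

$$\gamma_j(\xi)=\mathrm E_z\big[z\{T_j(\xi+z)-\xi\}^2\big],\qquad \omega_j=\mathrm E\big[\operatorname{var}(\xi\mid\xi+z)^2\big].$$

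With independent $\xi_{jk}\sim\pi_j$, put

$$\Gamma=\varepsilon\sum_{j,k}\gamma_j(\xi_{jk})\psi_{jk},\qquad \kappa=\sum_{m\ge0}2^{-\alpha m}\sum_{k=0}^{2^m-1}\Big|\sum_{i\in\mathbb Z}\psi(2^mi-k)\Big|.$$

Under $\pi_j$, the error $T_j-\xi$ equals $z-\mathrm E(z\mid\xi+z)$ and is bounded by $2\tau_j$. Bounding its fourth moment gives

$$\mathrm E|\gamma_j(\xi)|\le c\min(1,\tau_j^2),\qquad\omega_j\le c\min(1,\tau_j^4). \tag{26}$$

These bounds ensure that the series below converge.

**Theorem 2.** *Take a basis as in Section 2, with $p=\infty$ and $0<\alpha<D$, and fix $C,\sigma>0$. As $N=2^J\to\infty$,*

$$\tilde R_N-R_N=\kappa CN^{-\alpha}\,\mathrm E\!\int_0^1|\Gamma|+\frac{\varepsilon^2}{2N}\sum_{j,k}\omega_j\{\psi_{jk}(0)^2-\psi_{jk}(1)^2\}+o\Big(\Delta_N+\frac{R_N}N\Big). \tag{27}$$

The first term is the price of aliasing. The second is $O(R_N/N)$, and arises because the design has half an observation too few at $0$ and half too many at $1$. For $\alpha<(1+\sqrt3)/2$, Theorem 1 shows that $\tilde R_N-R_N$ is asymptotic to the first term alone.

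We shall divide the important coefficients into blocks of bounded size. Each block is handled by an envelope argument of the type associated with Danskin [4].

Consider a sequence of boxes $\prod_k[-\tau_{N,k},\tau_{N,k}]$ of bounded dimension, with the $\tau_{N,k}$ in a compact subset of $(0,\infty)$. Let $\rho$ be the minimax risk in unit noise. Let $\pi$ be the product least favourable prior, and $\gamma(\xi)$ the vector of the corresponding scalar functions defined above. Expectations in the next statement refer to $\pi$.

**Lemma 5.** *Let $s_N\to0$.*

(i) *Let $U$ be a linear isometry into a Euclidean space of any dimension, and suppose $\|b(\xi)\|_2\le s_N$. The Bayes risk for $\xi$ given $U\xi+b(\xi)+z$ is*
$$\rho+\mathrm E\langle U\gamma(\xi),b(\xi)\rangle+O(s_N^2).$$

(ii) *Let $A$ be a matrix of norm at most $s_N$, and $K$ a compact set of vectors of norm at most $s_N$. Given $\xi+A\xi+b+z$, with $b\in K$ unknown, the minimax risk for $\xi$ is at most*
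$$\rho+\mathrm E\langle\gamma(\xi),A\xi\rangle+\mathrm E\max_{b\in K}\langle\gamma(\xi),b\rangle+o(s_N).$$

*Proof.* Take any joint law of $(\xi,b)$ with $\xi$ in the box and $\|b\|_2\le cs_N$, and let $\pi'$ be the law of $\xi$. Let $\mathcal B(t)$ be the Bayes risk given $U\xi+tb+z$. Write $p_t$ for the marginal density, $T_t$ for the posterior mean, and $q_t=T_tp_t$. Then $\mathcal B(t)=\mathrm E\|\xi\|^2-\int\|q_t\|^2/p_t$. With dots denoting derivatives in $t$,

$$-\mathcal B''(t)=\int\big\{2\|\dot q_t-T_t\dot p_t\|^2/p_t+2\langle T_t,\ddot q_t\rangle-\|T_t\|^2\ddot p_t\big\}.$$

Differentiating the normal density produces the factors $\langle b,z\rangle$ and $\langle b,z\rangle^2-\|b\|^2$. Since $\xi$ is bounded, the Cauchy–Schwarz inequality gives $|\mathcal B''|\le cs_N^2$, whatever the dimension of the observation.

The average risk of the fixed rule $T_0$ majorizes $\mathcal B(t)$ and equals it at $t=0$, so the two have the same derivative there. Thus

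$$\mathcal B(1)=\mathcal B(0)+\mathrm E\langle U\gamma_{\pi'}(\xi),b\rangle+O(s_N^2),\qquad \gamma_{\pi'}(\xi)=\mathrm E_z\big[z\|T_{\pi'}(\xi+z)-\xi\|^2\big], \tag{28}$$

where $T_{\pi'}$ is the unperturbed Bayes rule. Since $\gamma_\pi=\gamma$, part (i) follows.

For (ii), apply (28) to a least favourable joint law of $(\xi,b)$, with perturbation $A\xi+b$. Its marginal $\pi'$ satisfies $\rho-O(s_N)\le\mathcal B(0)\le\rho$. Along any subsequence on which the boxes converge, every weak limit of $\pi'$ or of $\pi$ is therefore least favourable for the limiting box.

That prior is unique. Indeed, every least favourable prior has the minimax rule as its Bayes rule, and the Bayes rule $y+\nabla\log p_0(y)$ determines the prior. So $\pi'$ and $\pi$ have the same limit, and $\gamma_{\pi'}$ and $\gamma$ converge uniformly on bounded sets to the same function. The functions

$$(\gamma,\xi)\mapsto s_N^{-1}\big\{\langle\gamma,A\xi\rangle+\max_{b\in K}\langle\gamma,b\rangle\big\}$$

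are uniformly Lipschitz on bounded sets. We may therefore replace $\pi'$ by $\pi$ at a cost of $o(s_N)$. ∎

Taking $b$ proportional to $\xi$ in (28), and comparing with (15), gives $\mathrm E\,\xi\gamma_j(\xi)=-2\omega_j$. By independence and symmetry, for any matrix $\Sigma$ indexed by a block of coefficients,

$$-\tfrac12\mathrm E\langle\gamma(\xi),\Sigma\xi\rangle=\sum_{\lambda=(j,k)}\omega_j\Sigma_{\lambda\lambda}. \tag{29}$$

*Proof of Theorem 2.* Put $u=u_{j_*}$, so that $\Delta_N\asymp2^{j_*}\varepsilon^2u^\alpha$ and $R_N/N\asymp\varepsilon^2u$. By the *excess* of a set of coordinates we mean their risk minus their minimax risk in (1).

*Step 1.* Fix the quadrature length $M$ and integers $\ell>W$. Call the levels with $|j-j_*|\le W$ central. The *end block* consists of the sets $B_j$ at the central levels.

Divide $[0,1]$ into intervals of length $2^{\ell-j_*}$, and discard the first and last. Each remaining interval $\mathcal I$ defines an *interior block*, made up of the central wavelets supported in $\mathcal I$ at distance at least $2^{-j_*}$ from its ends. At each central level, the fraction of wavelets in no interior block is $O(2^{W-\ell})+o(1)$. Let $\Gamma_{\mathcal I}$ be the part of $\Gamma$ belonging to the block $\mathcal I$.

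Treat each coordinate with $j\le J_0$ that lies in no block by Steps 1 and 2 of Section 4.2, in dimension one. Its excess is at most

$$c\big[u_j^\alpha\bar\rho_j/n_j+N^{-2\alpha}2^{-j}+u_j\min(\varepsilon^2,r_j^2)\mathbf 1\{k\in B_j\}\big].$$

These terms and the levels above $J_0$ contribute in all at most

$$\{c(2^{-\delta W}+2^{W-\ell})+o(1)\}(\Delta_N+R_N/N), \tag{30}$$

where $\delta=\min(\alpha,\frac12)$ and $c$ does not depend on $W$ or $\ell$. By (26), a bound of the same form covers the effect of restricting the first term of (27) to the interior blocks and the second to the end block.

*Step 2.* For a smooth $g$ supported in an interior interval, define

$$\mathcal H(g)=\sum_{l\ge J}r_l\sum_k|Q(g\psi_{lk})|.$$

This is the maximum of $Q(gh)$ over those $h\in\Theta$ that involve only levels $l\ge J$. For $l=J+m$ and $k=2^mi_0+k_0$, with $0\le k_0<2^m$,

$$r_lQ(g\psi_{lk})=CN^{-\alpha-1}2^{-\alpha m}\sum_ig(t_{i_0+i})\psi(2^mi-k_0).$$

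Only bounded $i$ contribute, and $\sum_{k_0,i}|\psi(2^mi-k_0)|$ does not depend on $m$. Replacing $g(t_{i_0+i})$ by $g(t_{i_0})$ and summing, we obtain

$$\mathcal H(g)=CN^{-\alpha}\Big\{\kappa\int|g|+O\Big(N^{-1}\int|g'|\Big)\Big\}.$$

The $\Gamma_{\mathcal I}$ have disjoint supports, so

$$\sum_{\mathcal I}\mathrm E\,\mathcal H(\Gamma_{\mathcal I})=\kappa CN^{-\alpha}\,\mathrm E\!\int\Big|\sum_{\mathcal I}\Gamma_{\mathcal I}\Big|+o(\Delta_N). \tag{31}$$

*Step 3.* For the upper bound on the blocks, use Proposition 1 with $j=j_*+W$. On an interior block we claim that, uniformly over $\Theta$,

$$b_\lambda=Q\Big(\psi_\lambda\sum_{l\ge J}f_l\Big)+o(\varepsilon u^\alpha). \tag{32}$$

Since $2^{-j_*/2}N^{-\alpha}\asymp\varepsilon u^\alpha$, by (8) it suffices to consider the contributions to $e_\lambda$ of the levels $J-m$ with $m\ge1$. By (11), level $J-m$ contributes $O(\varepsilon u^\alpha2^{-m(D-\alpha)})$.

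For fixed $m\geq 1$ we can say more. In the two-scale relation $\psi(x)=2\sum_ng_n\phi(2x-n)$ the coefficients sum to zero, and $\sum_i\phi(i2^{1-m}-n)$ does not depend on $n$. Hence $\sum_i\psi(i2^{-m})=0$, and $Q\psi_{J-m,k}=0$ away from the ends. Subtracting a local value of $\psi_\lambda$ then shows that the contribution is $O(\varepsilon u^{\alpha+1})$. Dominated convergence proves (32).

By (9), $\zeta$ has covariance $I+O(u^D)$ on the block. Divide the data by $\varepsilon$, whiten, and apply Lemma 5(ii) with $s_N\asymp u^\alpha$. The excess of the block is at most

$$\mathrm E\,\mathcal H(\Gamma_{\mathcal I})+o(\varepsilon^2u^\alpha). \tag{33}$$

There are $O(2^{j_*})$ blocks, so the error terms total $o(\Delta_N)$.

On the end block, (9) and Lemma 1 show that $\zeta$ has covariance $I+\Sigma+O(u^2+u^D)$, where

$$N\Sigma_{\lambda\mu}=(\tfrac12+\chi_0)\psi_\lambda(0)\psi_\mu(0)+(-\tfrac12+\chi_1)\psi_\lambda(1)\psi_\mu(1),\qquad0\le\chi_0,\chi_1\le c_D/M.$$

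The bias is $O(\varepsilon u^\alpha)$. Whiten again, and apply Lemma 5(ii) with $s_N\asymp u+u^\alpha$. By (29), the excess is at most

$$\varepsilon^2\sum_\lambda\omega_j\Sigma_{\lambda\lambda}+o(\Delta_N+R_N/N). \tag{34}$$

By (26), $\chi_0$ and $\chi_1$ contribute at most $cM^{-1}R_N/N$, with $c$ independent of $M$ and $W$.

*Step 4.* For the lower bound, put $\theta_\lambda=\varepsilon\xi_\lambda$ on the blocks, and $\theta_{jk}=\varepsilon\xi_{jk}/(A_j)_{kk}$ on the other coordinates with $j\le J_0$. For each $\mathcal I$, add the function $h_{\mathcal I}$ with coefficients $r_l\operatorname{sgn}Q(\Gamma_{\mathcal I}\psi_{lk})$ for $l\ge J$, where $\operatorname{sgn}0=0$. Each $h_{\mathcal I}$ is supported in $\mathcal I$ and bounded by $cN^{-\alpha}$. Different blocks use different wavelets, so the prior is supported on $\Theta$.

When estimating a block or a remaining coordinate, reveal all the other $\xi_\lambda$. As in Section 4.3, the remaining coordinates lose at most (30) in total. For an interior block, the data divided by $\sigma$ reduce to

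$$\Psi\xi+\sigma^{-1}(h_{\mathcal I}(t_i))_i+z,\qquad\Psi=(N^{-1/2}\psi_\lambda(t_i))_{i,\lambda}.$$

The middle term has norm $O(u^\alpha)$. Write $\Psi=U(\Psi^\top\Psi)^{1/2}$ with $U$ an isometry. By (10), $\Psi=U+O(u^D)$. Lemma 5(i) shows that the excess Bayes risk is

$$\mathrm E\,Q(\Gamma_{\mathcal I}h_{\mathcal I})+o(\varepsilon^2u^\alpha),$$

which agrees with (33).

For the end block the data reduce to $\Psi\xi+z$. By (10), $\Psi^\top\Psi=I-\Sigma+O(u^2+u^D)$, where now $\chi_0=\chi_1=0$. Lemma 5(i) and (29) show that the excess Bayes risk is (34) with these values.

Combine both bounds with (30) and (31). Letting $N$, $\ell$, $W$ and $M$ tend to infinity, in that order, proves (27). ∎
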